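# The Gap of Irreducible Divisible Skiving Stock Instances with Short Items, and the Hardness of Integer Rounding in the Divisible Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the divisible case of the skiving stock problem, every item length divides the required length $L$. We study the gap between the continuous relaxation and the integer optimum for irreducible instances, in which no selection of items has total length exactly $L$. For every $\varepsilon>0$ there is a constant $C$ such that the following holds for large $K$ and $(\ln K)^C\le \ln N\le K$: an irreducible divisible instance of total length $KL$ with no item longer than $L/N$ has a gap below $1+N^{-K^{1-\varepsilon}}$. Gaps of at least $1+N^{-3K}$ occur in this class, so the power of $K$ is optimal up to $\varepsilon$. The upper bound also holds for the cutting stock problem. The underlying partition theorem answers a question of Erdős and Graham on subsums of unit fractions when the denominators are at least $\exp\exp(5\sqrt{\ln K\ln\ln K})$. Finally, we prove that recognizing the integer round-down property is NP-hard in the divisible case, even for total length $2L$.

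**Key words:** Skiving Stock Problem, Cutting Stock Problem, Gap, Divisible Case, Unit Fractions, NP-Hardness

## 1 Introduction and Preliminaries

The one-dimensional skiving stock problem [Zak03], also called dual bin packing [AJKL84], asks how many products of length at least $L$ can be assembled from a supply of shorter items. An instance $E=(m,l,L,b)$ consists of lengths $L>l_1>\dots>l_m>0$ and availabilities $b_1,\dots,b_m\in\mathbb N$. A *pattern* is a vector $a\in\mathbb Z_+^m$ with $l^\top a\ge L$, and it is *exact* if equality holds. With $a^j$ running through the componentwise minimal patterns, the optimal value is

$$z^*(E)=\max\Big\{\sum_j x_j\ \Big|\ \sum_j x_ja^j\le b,\ x_j\in\mathbb Z_+\Big\}.$$

Allowing real $x_j\ge0$ gives the value $z_c^*(E)$ of the continuous relaxation. The *gap* is $\Delta(E):=z_c^*(E)-z^*(E)$, and $E$ has the *integer round-down property* (IRDP) if $\Delta(E)<1$. In the cutting stock problem, the same items are packed into as few bins of capacity $L$ as possible. The gap and the integer round-up property are defined analogously.

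Both gaps were long conjectured to be less than two, but they are now known to be unbounded [OAI26, Rip26]. The situation is different in the *divisible case*, where $l_i\mid L$ for all $i$. Here Martinovic and Scheithauer [MS15] proved $\Delta(E)<2$ and constructed gaps arbitrarily close to $22/21$. Martinovic [Mar20] lowered the upper bound to $4/3$ for both problems.

We always use the *standard form* of a divisible instance, in which $L=1$ and the items form a multiset $A$ of unit fractions. An item of length $1/n$ has *denominator* $n$, and $\ell(A)$ denotes the total length of $A$. For both problems the relaxation has the value

$$K:=\ell(A)=l^\top b,$$

see [MS15, Lemma 4]. We call $E$ and $A$ *irreducible* if no submultiset of $A$ has total length one. Deleting the items of an exact pattern cannot decrease the gap. Hence the gap of any divisible instance is at most that of an irreducible remainder.

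The irreducible instances of [MS15, Theorem 14] have gaps greater than one for arbitrarily large $K$, but the excess over one is exponentially small in $K$. This raises the question whether such a decay is forced.

Even for a single pattern, this is a problem of number theory. Erdős and Graham [EG80, Section 4] showed that unit fractions of total length greater than $K$ have a subsum within $O(K^{-2})$ below one, and they asked whether $e^{-cK}$ can be achieved. Korsky [Kor26] obtained $\exp(-c\sqrt{K\ln K})$. A bound on the gap requires more, because about $K$ disjoint patterns have to be almost exact at the same time.

For short items, we reach the optimal power of $K$ up to an arbitrarily small loss. Our results are the following.

* Let $\varepsilon>0$, let $K$ be large, and let $(\ln K)^{C(\varepsilon)}\le\ln N\le K$. Then every irreducible instance with all lengths at most $1/N$ has $\Delta(E)<1+N^{-K^{1-\varepsilon}}$ (Corollary 9). Gaps of at least $1+N^{-3K}$ occur (Proposition 10).
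* The bound $e^{-K}$ holds in the problem of Erdős and Graham if $K$ is large and the denominators are at least $\exp\exp(5\sqrt{\ln K\ln\ln K})$ (Corollary 11). We do not settle their problem for smaller denominators.
* Recognizing the IRDP is NP-hard in the divisible case, even for $K=2$ and unary input in standard form (Theorem 13). The same holds for cutting. To our knowledge, the complexity of that problem has been open since Bar-Noy, Ladner and Tamir [BLT07] studied it as unit fractions bin packing.

Section 2 shows that only few denominators can divide a given integer. Section 3 contains the main new argument, which shows that very few integers lie close to multiples of almost all denominators. In Section 4 we deduce a partition theorem and the bounds on the gap. Section 5 treats the complexity, and Section 6 lists the remaining questions.

## 2 Divisibility in irreducible instances

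To *bundle* $j$ items of length $1/(jn)$ means to replace them by one item of length $1/n$. Bundling creates no new subsums, so it preserves irreducibility. The same operation is used in [Kor26].

**Lemma 1.** *Let $A$ be irreducible, and let all prime factors of its denominators belong to a set of $\omega$ primes. Then $\ell(A)\le(\omega+1)(1+\ln(\omega+1))$.*

**Proof.** Let $p_1<\dots<p_\omega$ be these primes, so that $p_j\ge j+1$. Bundle as long as possible. Afterwards, each denominator occurs fewer times than its least prime factor. The denominators with least prime factor $p_i$ therefore contribute at most

$$\prod_{j=i}^{\omega}\Big(1-\frac1{p_j}\Big)^{-1}\le\prod_{j=i}^{\omega}\frac{j+1}{j}=\frac{\omega+1}{i}.$$

Summing over $i$ gives the assertion. $\square$

Up to Theorem 8, we fix an irreducible multiset $A$ with $\ell(A)=K$, a number $J\in\mathbb N$ and a real number $N$. We put $\lambda:=\ln K$ and assume that

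$$\lambda^{3J+10}\le\ln N\le K\qquad\text{and all denominators are at least }N. \tag{1}$$

All estimates are meant for $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. We abbreviate $Y:=N^{1/\lambda^2}$.

**Lemma 2.** *Let $1\le\sigma\le K$, and let $u\le N^\sigma$ be a positive integer. The items $1/n$ of $A$ with $n/\gcd(n,u)\le Y$ have total length at most $\lambda^5\sigma$.*

**Proof.** The number $u$ has at most $2K^2$ prime factors $p_1<p_2<\dots$. With $\theta:=1/(4\lambda)$ we have $p_j^{\theta-1}\le\min\{2/3,\,2/(j+1)\}$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,2/3]$, every $V\ge1$ satisfies

$$\sum_{v\mid u,\ v\ge V}\frac1v\le V^{-\theta}\prod_{p\mid u}\big(1-p^{\theta-1}\big)^{-1}\le K^9V^{-1/(4\lambda)}. \tag{2}$$

For each denominator $n$ under consideration, bundle its items into items of length $1/v$, where $v=\gcd(n,u)\ge\sqrt N$. Discard the remainder, which has length less than $1/v$. Each $v$ comes from at most $Y$ values of $n$. By (2), the discarded length is at most $YK^9N^{-1/(8\lambda)}\le1$. We obtain an irreducible multiset $A'$ whose denominators divide $u$ and are at least $\sqrt N$.

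For $p\mid u$, let $w_p$ be the logarithm of the largest power of $p$ dividing $u$. Form a random set $\Pi$ by including these primes independently with probabilities $\min\{1,\lambda^3w_p/\ln N\}$. Then $\mathbb E|\Pi|\le\lambda^3\sigma$. Let $n_\Pi$ be the largest divisor of $n$ composed of primes from $\Pi$, and put $V:=2^{\lambda^3/8}$.

We claim that each denominator $n$ of $A'$ satisfies $n_\Pi\ge V$ with probability at least $1/2$. This is clear if the primes included with probability one contribute a factor of at least $N^{1/4}$ to $n$. Otherwise, the remaining primes of $n$ have $\sum w_p\ge\frac14\ln N$. The number of them lying in $\Pi$ then has mean at least $\lambda^3/4$, and its variance is at most its mean. By Chebyshev's inequality, this number is at least $\lambda^3/8$ with probability at least $1/2$. This proves the claim.

Now fix $\Pi$ and consider the items of $A'$ with $n_\Pi\ge V$. As long as possible, bundle $p$ items of length $1/n$ for some prime $p\mid n$ outside $\Pi$. This does not change $n_\Pi$.

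If a resulting denominator $n$ still has a prime factor $p\notin\Pi$, its items have total length less than $1/v$, where $v=n/p$ divides $u$ and $v\ge V$. Each $v$ arises from at most $2K^2$ denominators. By (2), all these items have total length at most $2K^{11}V^{-1/(4\lambda)}\le1$. By Lemma 1, the other items have total length at most $3\lambda(|\Pi|+1)$. Taking expectations yields

$$\tfrac12\,\ell(A')\le1+3\lambda(\lambda^3\sigma+1),$$

and hence $\ell(A')+1\le\lambda^5\sigma$. $\square$

A *pool* is a submultiset $P$ of $A$ with $\ell(P)\ge K/2$. It defines a probability distribution $\mu$ on the denominators, where $\mu(n)$ is the share of $\ell(P)$ contributed by the items $1/n$. We put $r:=\lceil K\rceil$.

**Lemma 3.** *Let $1\le\sigma\le K$, and draw $n_1,\dots,n_r$ independently from the distribution of a pool. With probability at least $3/4$, every integer $u$ with $1\le u\le N^\sigma$ is divisible by $n_i$ for fewer than $\lambda^6\sigma$ indices $i$.*

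**Proof.** Suppose that $u$ violates the assertion. For an index set $S$, let $u_S$ be the least common multiple of the $n_i$ with $i\in S$. Starting with $S=\emptyset$, add an index $i$ as long as there is one with $n_i\mid u$ and $n_i/\gcd(n_i,u_S)>Y$.

Each addition multiplies $u_S$ by more than $Y$, and $u_S$ divides $u$. Hence $|S|\le\lambda^2\sigma$. At the end, at least $j:=\lceil\lambda^6\sigma/2\rceil$ indices outside $S$ satisfy $n_i/\gcd(n_i,u_S)\le Y$.

Fix $S$ and condition on values $n_i$, $i\in S$, with $u_S\le N^\sigma$. By Lemma 2, the last event has probability at most

$$\binom rj\Big(\frac{2\lambda^5\sigma}{K}\Big)^j\le\Big(\frac{8e}{\lambda}\Big)^j\le e^{-j}.$$

There are at most $(r+1)^{\lambda^2\sigma}\le e^{2\lambda^3\sigma}$ choices of $S$, so a union bound completes the proof. $\square$

## 3 A bound on the number of resonant integers

We introduce the parameters

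$$Q:=K^{1/J},\qquad s:=\frac{K}{Q\,\lambda^{3J+10}},\qquad T:=N^{2s}.$$

In this section and in Lemmas 6 and 7, we assume $s\ge1$. An integer $z$ with $|z|\le T$ is called *resonant* for a pool if

$$\mu\{n\mid \operatorname{dist}(z,n\mathbb Z)>K^5\}\le\frac1{8K}.$$

Resonant integers are the frequencies at which the subsums of the pool may be unevenly distributed. Relating such frequencies to divisors of nearby integers goes back to Croot [Cro03] and is also the basis of [Kor26]. Here we use an additional fact, namely that the residues of resonant integers can be multiplied. The resulting argument is a 2-adic relative of the determinant method of Bombieri and Pila [BP89] and Heath-Brown [HB02].

Put $\sigma:=3s\lambda^{3J}$ and $r_0:=\lambda^6\sigma=3K/(Q\lambda^4)$. Let $n_1,\dots,n_r\ge N$ satisfy the conclusion of Lemma 3 for this $\sigma$. The set

$$\mathcal O:=\{F=(F_0,F_1,\dots,F_r)\in\mathbb Z^{r+1}\mid F_i\equiv F_0 \pmod{n_i}\text{ for }i=1,\dots,r\}$$

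is a ring under componentwise operations. We call $F\in\mathcal O$ *small* if $|F_0|\le T$ and $|F_i|\le K^5$ for all $i\ge1$.

**Proposition 4.** *The small vectors span a space of dimension less than $Q\lambda^3$.*

**Proof.** For $D\in\mathbb N$, let $\Lambda_D$ be the additive group generated by all products of $D$ small vectors, and let $H(D)\le r+1$ be its rank. The all-ones vector is small, so these groups increase with $D$. We assume $H:=H(1)\ge Q\lambda^3$ and show that the ranks then grow beyond $r+1$.

Put $\alpha_D:=2\lceil7D\log_2K\rceil\le25D\lambda$. For $I\subseteq\{1,\dots,r\}$, let $G_D(I)$ be the image of $\Lambda_D$ in $(\mathbb Z/2^{\alpha_D}\mathbb Z)^I$, and let $g_D(I):=\log_2|G_D(I)|$. The function $g_D$ is subadditive and bounded by $\alpha_DH(D)$.

**Step 1: A lower bound on large index sets.** We claim that

$$g_D(I)\ge\tfrac12\alpha_DH(D)\qquad\text{if }D\le\lambda^{3J}\text{ and }|I|\ge r_0. \tag{3}$$

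Write $\alpha=\alpha_D$. Take $H(D)$ linearly independent products of $D$ small vectors, and form all their combinations with coefficients in $\{0,\dots,2^{\alpha/2}-1\}$. By (1), the difference $F\ne0$ of two distinct combinations satisfies

$$|F_i|\le(r+1)2^{\alpha/2}K^{5D}<2^\alpha\le N\quad(i\ge1),\qquad |F_0|\le2^\alpha T^D\le N^\sigma .$$

Suppose that $F$ vanishes modulo $2^\alpha$ on $I$. Then $F_i=0$, and thus $n_i\mid F_0$, for all $i\in I$. The conclusion of Lemma 3 forces $F_0=0$. Consequently $n_i\mid F_i$ for every $i$, and $|F_i|<N\le n_i$ gives $F=0$, a contradiction. So the combinations have distinct images, which proves (3).

**Step 2: A partition into light classes.** In this step, $\alpha=\alpha_1$. Choose $I$ so that $|I|\cdot2^{-g_1(I)/(\alpha H)}$ is maximal. Comparison with the full index set gives $|I|\ge r/2\ge r_0$.

The group $G_1(I)$ is a product of cyclic groups whose orders divide $2^\alpha$. By (3), it has at least $H/2$ nontrivial factors. Hence its subgroup $G':=\{x\mid 2x=0\}$ has at least $2^{H/2}$ elements. All entries of these elements are $0$ or $2^{\alpha-1}$.

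Call two indices of $I$ equivalent if every element of $G'$ has the same entry at both. A class is *light* if it has at most $4r/H$ indices. There are fewer than $H/4$ other classes. Let $I'$ be their union.

The elements of $G'$ have at most $2^{H/4}$ different restrictions to $I'$. The restriction map $G_1(I)\to G_1(I')$ therefore has a kernel of size at least $2^{H/4}$, so that $g_1(I')\le g_1(I)-H/4$. The choice of $I$ now implies

$$|I'|\le2^{-1/(4\alpha)}|I|\le\Big(1-\frac1{8\alpha}\Big)|I| .$$

Thus the light classes together contain at least $r/(16\alpha)\ge r/\lambda^2$ indices.

**Step 3: Separation of the classes.** Let $\Gamma_D$ consist of the vectors in $\mathbb Z^I$ that are restrictions of rational multiples of elements of $\Lambda_D$. This is a lattice of rank at most $H(D)$, and $\Gamma_D\Gamma_{D'}\subseteq\Gamma_{D+D'}$.

If $F\in\Lambda_1$ represents an element of $G'$, then $\varphi:=2^{1-\alpha_1}F|_I$ and $1-\varphi$ belong to $\Gamma_1$. Their parities are constant on each class. Any two classes are distinguished by the parity of some such $\varphi$.

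Given a family of at least two classes, split it by such a parity and keep the smaller part. After at most $\log_2r$ repetitions, one class remains. The product of the corresponding factors $\varphi$ or $1-\varphi$ is odd on this class and even on the rest of the family. Removing that class and repeating the procedure, we obtain an ordering $C_1,\dots,C_q$ of the light classes and vectors $\pi_j\in\Gamma_{\lceil\log_2r\rceil}$ such that $\pi_j$ is odd on $C_j$ and even on $C_{j+1},\dots,C_q$.

Let $D\in\mathbb N$ and put $D^+:=\lfloor\lambda^3\rfloor D\ge D+\alpha_D\lceil\log_2r\rceil$. For each $j$, let $F^{(j)}\in\Lambda_D$ run through a fixed system of representatives of $G_D(C_j)$. All sums

$$\sum_{j=1}^q\pi_j^{\alpha_D}\,F^{(j)}|_I$$

belong to $\Gamma_{D^+}$. They are distinct modulo $2^{\alpha_D}$. Indeed, for two different choices let $j$ be the largest index at which they differ. On $C_j$, the earlier terms vanish modulo $2^{\alpha_D}$, the later terms agree, and $\pi_j$ is invertible modulo $2^{\alpha_D}$.

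The lattice $\Gamma_{D^+}$ has at most $2^{\alpha_DH(D^+)}$ residues modulo $2^{\alpha_D}$. Therefore

$$\sum_{j=1}^qg_D(C_j)\le\alpha_DH(D^+). \tag{4}$$

**Step 4: Growth of the ranks.** Let $D\le\lambda^{3J}$. Take light classes in increasing order of $g_D(C_j)/|C_j|$ until their union $I''$ has at least $r_0$ indices. This is possible because $r_0\le r/\lambda^2$. Moreover,

$$|I''|\le r_0+\frac{4r}H\le\frac{5r}{Q\lambda^3}.$$

By (3), subadditivity, Step 2 and (4),

$$\tfrac12\alpha_DH(D)\le g_D(I'')\le\frac{|I''|}{r/\lambda^2}\,\alpha_DH(D^+)\le\frac{5}{Q\lambda}\,\alpha_DH(D^+).$$

Hence $H(D^+)\ge Q\,H(D)$. Applying this to $D=\lfloor\lambda^3\rfloor^j$ for $j=0,\dots,J-1$ produces a rank of at least $Q^JH\ge K\lambda^3>r+1$, which is impossible. $\square$

**Corollary 5.** *Every pool has at most $2\exp(6Q\lambda^4)$ resonant integers.*

**Proof.** Draw $n_1,\dots,n_r$ as in Lemma 3. A resonant integer fails to be the entry $F_0$ of a small vector with probability at most $r/(8K)\le1/4$. By Markov's inequality and Lemma 3, there is an outcome to which Proposition 4 applies and for which at least half of the resonant integers occur as such entries.

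A small vector is determined by $(F_1,\dots,F_r)$, because no nonzero integer of absolute value at most $2T\le N^\sigma$ is divisible by all $n_i$. By Proposition 4, these $r$-tuples are in turn determined by a fixed set of fewer than $Q\lambda^3$ coordinates. So there are at most $(2K^5+1)^{Q\lambda^3}\le\exp(6Q\lambda^4)$ small vectors. $\square$

## 4 The gap of instances with short items

We now select items one at a time so that the set of subsums grows quickly. Greedy arguments of this kind originate with Erdős and Heilbronn [EH64]. Put

$$\delta:=\tfrac12N^{-s},\qquad M:=Q\lambda^5,\qquad w:=\frac1{20M},\qquad\beta_0:=\exp(-7Q\lambda^4).$$

For a multiset $R$, let $\Sigma(R)$ be the set of its subsums, including zero. We write $|B|$ for the Lebesgue measure of $B\subset\mathbb R$. The set $B$ is *sparse* if it meets every interval of length $w$ in measure at most $2w/3$.

**Lemma 6.** *Let $B=\Sigma(R)+[0,\delta]$ be sparse, and put $\beta:=|B|$ and $\psi(x):=|(B+x)\setminus B|/\beta$. Then every pool contains an item $1/n$ with $\psi(1/n)\ge M/(8n)$. If $\beta\le\beta_0$, it also contains an item $1/n$ with $\psi(1/n)\ge K^3/n$.*

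**Proof.** Let $\nu$ be the measure with density $|\widehat{1_B}(t)|^2/\beta$, where $\widehat{1_B}(t)=\int_Be^{-2\pi itx}\,dx$. This density is at most $\beta$. By Plancherel's theorem, $\nu$ is a probability measure and

$$\psi(x)=\int(1-\cos2\pi tx)\,d\nu(t).$$

The set $B$ has at most $\beta/\delta$ components, so $\psi(x)\le|x|/\delta$. Average this inequality over $x\in[0,\delta/100]$. For $|t|>100/\delta$, the average of $1-\cos2\pi tx$ is at least $1/2$. Hence

$$\nu\{|t|>100/\delta\}\le\tfrac1{100}. \tag{5}$$

The convolution of $1_B$ with $w^{-1}1_{[0,w]}$ has integral $\beta$ and is bounded by $2/3$. Plancherel's theorem gives $\int\big(\frac{\sin\pi tw}{\pi tw}\big)^2d\nu\le2/3$. The integrand exceeds $0.96$ for $|t|\le2M$. Together with (5), this shows

$$\nu\{2M<|t|\le100/\delta\}\ge\tfrac14. \tag{6}$$

Next let $\rho>0$ and $h:=\lceil n/\rho\rceil$. If $\operatorname{dist}(t,n\mathbb Z)>\rho$, then $\big|\sum_{j=0}^{h-1}e^{2\pi itj/n}\big|\le n/(2\rho)\le h/2$. Since $\psi$ is subadditive, we obtain

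$$\tfrac12\,\nu\{\operatorname{dist}(t,n\mathbb Z)>\rho\}\le\frac1h\sum_{j=0}^{h-1}\psi(j/n)\le\frac{h-1}2\,\psi(1/n)\le\frac n{2\rho}\,\psi(1/n).$$

Averaging over the pool yields

$$\sum_n\mu(n)\,n\,\psi(1/n)\ge\rho\int\mu\{n\mid\operatorname{dist}(t,n\mathbb Z)>\rho\}\,d\nu(t). \tag{7}$$

First take $\rho=M$ and $t$ as in (6). If $\operatorname{dist}(t,n\mathbb Z)\le M$, then $n$ divides one of at most $3M$ nonzero integers, each of absolute value at most $N^{2s}$. By Lemma 2, the $\mu$-measure of these $n$ is at most

$$\frac{3M\cdot2s\lambda^5}{K/2}=12\lambda^{-3J}\le\frac12 .$$

So the right-hand side of (7) is at least $M/8$.

Now let $\beta\le\beta_0$ and $\rho=K^5/2$. By Corollary 5, the set of $t$ whose nearest integer is resonant has $\nu$-measure at most $2\beta\exp(6Q\lambda^4)\le1/4$. For all other $t$ with $|t|\le100/\delta$, the integrand in (7) exceeds $1/(8K)$. By (5), the right-hand side is at least $K^4/32\ge K^3$. $\square$

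**Lemma 7.** *Every submultiset of $A$ of total length at least $K/2+1$ contains a multiset $R$ with $\ell(R)\le1/50$ such that $\Sigma(R)+[0,2\delta]$ contains a closed interval of length $1/N$.*

**Proof.** Start with $R'=\emptyset$. While $\ell(R')\le1/100$ and $B=\Sigma(R')+[0,\delta]$ is sparse, apply Lemma 6 to the pool of unused items and add the resulting item to $R'$. We use the second assertion of the lemma if $\beta\le\beta_0$, and the first one otherwise.

Each step increases $\ln\beta$ by $\ln(1+\psi(1/n))\ge\psi(1/n)/2$. Throughout, $\delta\le\beta\le1$, and $\ln(1/\delta)\le K^2$ by (1). Hence, at all times,

$$\ell(R')\le\frac{2\ln(1/\delta)}{K^3}+\frac{16\ln(1/\beta_0)}M\le\frac2K+\frac{112}\lambda<\frac1{100}.$$

The process therefore ends with a set $B'$ that has measure greater than $2w/3$ in some interval $[x',x'+w]$. Repeating it on the unused items gives $R''$, $B''$ and $x''$.

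Let $|y-(x'+x''+w)|\le w/3$. Then $B'$ and $y-B''$ both have measure greater than $2w/3$ in a common interval of length $4w/3$. They intersect, so $y\in B'+B''$. For $R=R'\cup R''$ we have $B'+B''=\Sigma(R)+[0,2\delta]$, and $2w/3\ge1/N$. $\square$

These lemmas lead to our main theorem. It states that the items can be split almost exactly into any prescribed lengths.

**Theorem 8.** *There is an absolute constant $K_0$ with the following property. Let $A$ be an irreducible multiset of unit fractions with $\ell(A)=K\ge K_0$ and all denominators at least $N$. Let $J\in\mathbb N$ satisfy $(\ln K)^{3J+10}\le\ln N\le K$, and put*

$$s=K^{1-1/J}(\ln K)^{-3J-10}.$$

*Then, for all $c_1,\dots,c_k\ge1/2$ with sum $K$, there is a partition $A=A_1\cup\dots\cup A_k$ with*

$$|\ell(A_j)-c_j|\le N^{-s}\qquad(j=1,\dots,k).$$

**Proof.** If $s<1$, list the items in any order. For each $j<k$, cut the list after the last partial sum not exceeding $c_1+\dots+c_j$. All errors are then at most $1/N$.

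Let $s\ge1$. Since $k\le2K$, repeated use of Lemma 7 provides disjoint multisets $R_1,\dots,R_{k-1}$ of total length at most $K/25$. Let $W_j\subseteq[0,1/4]$ be the interval belonging to $R_j$. List the remaining items in any order, and define

$$y_j:=\sum_{i\le j}c_i-\sum_{i<j}\ell(R_i)\qquad(j=1,\dots,k).$$

Then $y_1\ge1/2$ and $y_{j+1}-y_j>1/4$, and $y_k$ is the total length of the list. The intervals $y_j-W_j$ with $j<k$ are thus disjoint and lie in $[0,y_k]$ in increasing order.

Each of these intervals has length $1/N$, so it contains the length of an initial segment $P_j$ of the list. These segments are nested. Since $y_j-\ell(P_j)\in W_j$, there is $S_j\subseteq R_j$ with

$$y_j-2\delta\le\ell(P_j)+\ell(S_j)\le y_j .$$

Put $U_0:=\emptyset$, $U_k:=A$ and $U_j:=R_1\cup\dots\cup R_{j-1}\cup S_j\cup P_j$ for $0<j<k$. These multisets are nested, and

$$0\le c_1+\dots+c_j-\ell(U_j)\le2\delta=N^{-s}.$$

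The differences $A_j:=U_j\setminus U_{j-1}$ form the required partition. $\square$

**Corollary 9.** *For every $\varepsilon\in(0,1)$ there are constants $C$ and $K_1$ with the following property. Let $E$ be an irreducible divisible instance in standard form with $K=l^\top b\ge K_1$ and $l_1\le1/N$, where $(\ln K)^C\le\ln N\le K$. Then*

$$\Delta(E)<1+N^{-K^{1-\varepsilon}}.$$

*In particular, $E$ has the IRDP if the fractional part of $K$ is at least $N^{-K^{1-\varepsilon}}$. The same bound holds for the gap of the cutting stock problem.*

**Proof.** Choose $J=\lceil2/\varepsilon\rceil$ and $C=3J+10$, and put $\eta:=2KN^{-s}$. For large $K$ we have $s\ge K^{1-\varepsilon}+1$ and $2K\le N$, so $\eta\le N^{-K^{1-\varepsilon}}$.

For skiving, apply Theorem 8 with $k=\lfloor K-\eta\rfloor$ and $c_j=K/k\ge1+N^{-s}$. Every part is a pattern, so $\Delta(E)\le K-k<1+\eta$.

For cutting, take $k=\lceil K+\eta\rceil$ and $c_j=K/k\le1-N^{-s}$. Every part fits into a bin, and $k-K<1+\eta$. $\square$

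The power of $K$ cannot exceed one. To show this, we run the construction of [MS15, Section 4] with large primes.

**Proposition 10.** *Let $k\ge2$ and $N\ge8$, and suppose that $(N,2N]$ contains $k$ primes. Then there is an irreducible divisible instance with $l_1\le1/N$, $\lfloor K\rfloor=k$ and $\Delta(E)\ge1+N^{-3k}$.*

**Proof.** Let $h$ be the product of these primes $p_1,\dots,p_k$, and write $\sum1/p_i=c/h$. Then $0<c<h$ and $\gcd(c,h)=1$. Choose $u\in[h,2h)$ with $cu\equiv-1\pmod h$, and put $v:=(cu+1)/h<u$.

Take $p_i-1$ items of length $1/p_i$ for each $i$, and $v$ items of length $1/u$. Then $K=k+1/(hu)$. The denominators are pairwise coprime, and each exceeds its availability. Hence no nonempty subsum is an integer.

Every pattern $a\le b$ therefore has length at least $1+1/(hu)$, and the supply does not suffice for $k$ of them. It follows that $\Delta(E)\ge1+1/(hu)$, where $hu<2(2N)^{2k}\le N^{3k}$. $\square$

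By Chebyshev's estimates, the required primes exist throughout the range of Corollary 9. Letting $J$ grow with $K$ gives our contribution to the problem of Erdős and Graham.

**Corollary 11.** *Let $K$ be sufficiently large and $\Theta(K):=\exp(5\sqrt{\ln K\ln\ln K})$. Every finite multiset of unit fractions with total length at least $K$ and all denominators at least $e^{\Theta(K)}$ has a subsum in $(1-e^{-K},1]$.*

**Proof.** We may assume that the multiset is irreducible. Pass to a submultiset of total length $K'\in[K-1,K]$, and put $\lambda=\ln K'$, $J=\lceil\sqrt{\lambda/\ln\lambda}\,\rceil$ and $N=e^{\Theta(K')}$. Then

$$(K')^{1/J}\lambda^{3J+10}\le\exp\big(4\sqrt{\lambda\ln\lambda}+13\ln\lambda\big)\le\tfrac12\ln N,\qquad\ln N\le K'.$$

So Theorem 8 applies, with an error of at most $e^{-2K'}$. For $c_1=1-e^{-2K'}$ and $c_2=K'-c_1$, it gives $1-2e^{-2K'}\le\ell(A_1)\le1$. $\square$

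## 5 The complexity of the divisible case

By [MS15], a divisible instance has optimal value $\lfloor K\rfloor$ or $\lfloor K\rfloor-1$. We show that distinguishing these two values is NP-hard. The key observation is that an identity of the type used in [MS15, Proposition 12] lets unit fractions imitate an arbitrary rational item.

**Lemma 12.** *Let $y_1,\dots,y_n\in(0,1)$ be rational numbers with denominators at most $B\in\mathbb N$. In time polynomial in $n+B$, one can construct multisets $A_1,\dots,A_n$ of unit fractions with polynomially bounded denominators such that*

*i) $\ell(A_i)=y_i$ for all $i$, and*

*ii) every submultiset of $A_1\cup\dots\cup A_n$ of integral length is a union of some of the $A_i$.*

**Proof.** Write $y_i=c_i/d_i$ in lowest terms, and choose a prime $q\in(B+n,\,2(B+n)]$. Linnik's theorem [Lin44] states that every reduced residue class modulo $d$ contains a prime of size at most $d^{O(1)}$. By the Chinese remainder theorem, a search of polynomial length thus finds primes $u_i$ with

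$$c_iu_i\equiv1\pmod{d_i},\qquad u_i\equiv B+i\pmod q .$$

These primes are distinct and greater than $B$. Let $A_i$ consist of $v_i:=(c_iu_i-1)/d_i<u_i$ items of length $1/u_i$ and one item of length $1/(u_id_i)$. Then $\ell(A_i)=y_i$.

Suppose that a submultiset of integral length contains $j$ items of the first kind and $j'\in\{0,1\}$ items of the second kind from $A_i$. No other denominator is divisible by $u_i$, so $u_i\mid jd_i+j'$. For each $j'$, this congruence has exactly one solution modulo $u_i$. Hence $(j,j')$ is $(0,0)$ or $(v_i,1)$. $\square$

The next proof encodes constraints by prime denominators, an idea used by Wojtczak [Woj18] for partition problems with rational weights.

**Theorem 13.** *It is NP-complete to decide whether a divisible instance in standard form with $l^\top b=2$ has the IRDP, even if all denominators and availabilities are given in unary. The same holds for the integer round-up property of the cutting stock problem.*

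**Proof.** For $l^\top b=2$, each of the two properties holds if and only if some submultiset has length one. This question belongs to NP.

We reduce from Exact Cover by 3-Sets [GJ79]. Let the ground set have $g\ge3$ elements, let $\mathcal S$ be the family of triples, and let the element $x$ lie in $r_x\ge1$ triples. Choose distinct primes $p_x>g^3(|\mathcal S|+3)$ of polynomial size. Form the numbers

$$y_0=1-\frac1{g^2},\qquad y_S=\sum_{x\in S}\frac1{p_x},\qquad y_x=\frac1{g^3}-\frac1{p_x},\qquad y_x'=\frac1g-\frac{r_x-1}{p_x}$$

for all triples $S$ and elements $x$. They lie in $(0,1)$, have polynomially bounded denominators and sum to two. By Lemma 12, it suffices to show that a selection of them sums to one if and only if an exact cover exists.

Given an exact cover, select $y_0$, all $y_x$, and the $y_S$ of the cover. Their sum is one.

Conversely, consider a selection with sum one. After passing to the complement if necessary, it contains $y_0$. Its other members sum to $g^{-2}$, so it contains no $y_x'$, because $y_x'>g^{-2}$. Let $e_x\in\{0,1\}$ indicate whether $y_x$ is selected, and let $t_x$ count the selected triples containing $x$. Then

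$$\sum_x\frac{e_x}{g^3}+\sum_x\frac{t_x-e_x}{p_x}=\frac1{g^2}.$$

This forces $p_x\mid t_x-e_x$, and hence $t_x=e_x$, for all $x$. The equation now reads $\sum_xe_x=g$. Thus $t_x=1$ for all $x$, and the selected triples form an exact cover. $\square$

Multiplying all lengths by the product of the denominators gives integer data of polynomial binary size. Both problems are therefore also NP-hard in the usual encoding $(m,l,L,b)$.

## 6 Conclusion and outlook

For large irreducible divisible instances with lengths at most $1/N$, where $(\ln K)^{C(\varepsilon)}\le\ln N\le K$, the largest gap lies between $1+N^{-3K}$ and $1+N^{-K^{1-\varepsilon}}$. The same method proves the exponential bound asked for by Erdős and Graham when the denominators are at least $e^{\Theta(K)}$, with $\Theta(K)=K^{o(1)}$ as in Corollary 11. We also showed that no polynomial-time criterion for the IRDP exists in the divisible case, unless P = NP.

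The main open problem is to remove the lower bound on $N$. It is essential in Step 1 of Proposition 4, where products of many residues must stay below the denominators. In particular, our method does not cover the instance with $p-1$ items of length $1/p$ for all primes $p$ up to a given bound. The supremum of the gap over all divisible skiving stock instances also remains undetermined here.

## References

[AJKL84] S. F. Assmann, D. S. Johnson, D. J. Kleitman, J. Y.-T. Leung. On a dual version of the one-dimensional bin packing problem. *J. Algorithms* 5 (1984), 502–525.

[BLT07] A. Bar-Noy, R. E. Ladner, T. Tamir. Windows scheduling as a restricted version of bin packing. *ACM Trans. Algorithms* 3 (2007), Article 28.

[BP89] E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59 (1989), 337–357.

[Cro03] E. S. Croot III. On a coloring conjecture about unit fractions. *Ann. of Math.* 157 (2003), 545–556.

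[EG80] P. Erdős, R. L. Graham. *Old and New Problems and Results in Combinatorial Number Theory.* Monographies de L'Enseignement Mathématique 28, Geneva, 1980.

[EH64] P. Erdős, H. Heilbronn. On the addition of residue classes mod $p$. *Acta Arith.* 9 (1964), 149–159.

[GJ79] M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[HB02] D. R. Heath-Brown. The density of rational points on curves and surfaces. *Ann. of Math.* 155 (2002), 553–598.

[Kor26] S. Korsky. Approximating 1 by sums of unit fractions. arXiv:2607.04157, 2026.

[Lin44] Yu. V. Linnik. On the least prime in an arithmetic progression I, II. *Mat. Sbornik* 15 (1944), 139–178 and 347–368.

[Mar20] J. Martinovic. A note on the integrality gap of cutting and skiving stock instances: Why 4/3 is an upper bound for the divisible case? Preprint MATH-NM-01-2020, Technische Universität Dresden, 2020.

[MS15] J. Martinovic, G. Scheithauer. Integer rounding and modified integer rounding for the skiving stock problem. Preprint MATH-NM-02-2015, Technische Universität Dresden, 2015.

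[OAI26] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[Rip26] A. Ripatti. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.

[Woj18] D. Wojtczak. On strong NP-completeness of rational problems. In *Computer Science – Theory and Applications (CSR 2018)*, Springer, 2018.

[Zak03] E. J. Zak. The skiving stock problem as a counterpart of the cutting stock problem. *Int. Trans. Oper. Res.* 10 (2003), 637–650.
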